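# Infinitely Many Stable Infinite-Width Limits of Neural Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Golikov (2020) showed that the dynamically stable power-law scalings of a binary classifier with one hidden layer induce only 13 limit models. We determine how far this finiteness extends. For continuous data and three or more classes, the same scalings induce exactly $4T+9$ distinct limit models during the first $T$ steps of SGD, and hence infinitely many in total. Infinitely many of them have evolving kernels. They arise because classes that have not yet occurred in training have tied logits, and every tie multiplies the vanishing initialization noise by a power of the width. If finite training sets are allowed, finiteness fails already for two classes: a continuum of scalings inside a single one of the 13 regions gives pairwise different limit classifiers.

## 1 Introduction

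An infinite-width limit of a network depends on how the initialization and the learning rates scale with width. For a binary classifier with one hidden layer, Golikov [1] identified a band of dynamically stable scalings and cut it with four lines into 13 regions, one per limit model. The NTK limit [2], the mean-field (MF) limit [3] and the "sym-default" limit are the vertices of a triangle in this band. Inside the triangle, logits vanish at initialization but diverge after one step.

In such a classification, only the signs of four exponents matter. We ask whether this survives when there are more classes, or when the data are discrete. In both cases it fails inside the triangle. Our contributions are as follows.

1. For continuous data and any number of classes, we derive the limit model of every scaling in the band.
2. We count these models up to step $T\ge2$. There are exactly 13 for two classes and exactly $4T+9$ for three or more. The new regions are cut out by an infinite pencil of lines through the NTK point.
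3. The exact count uses ordinary SGD and an activation vanishing at zero. We show that the number is also infinite for the leaky softplus and the sampling scheme of [1].
4. For two classes, we exhibit a segment of scalings in which any two make opposite predictions after training on some finite set.

## 2 Training a multi-class net with SGD

Consider a network of width $d$ with inputs in $\mathbb R^n$, $n\ge2$, and $C\ge2$ classes:
$$f_d(x)=\sigma\sum_{r=1}^d a_r\,\phi(w_r^Tx)\in\mathbb R^C,\qquad (a_r^{(0)},w_r^{(0)})\sim\mathcal N(0,I_{C+n})\ \text{i.i.d.}$$
As in [1], $\sigma=\sigma^*d^{q_\sigma}$, and the layers have learning rates $\hat\eta^*_{a/w}d^{\tilde q}$. The positive constants $\sigma^*,\hat\eta^*_{a/w}$ are fixed, and we put $\lambda_{a/w}=\sigma^*\hat\eta^*_{a/w}$. Define
$$s=q_\sigma+\tilde q,\qquad \alpha=q_\sigma+\tfrac12,\qquad \gamma=2q_\sigma+\tilde q+1=\alpha+s+\tfrac12 .$$
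These are the growth exponents of weight increments, initial logits and logit increments. The stability band of [1] is $-1/2\le s\le0$. Kernels evolve on its upper edge $s=0$.

Given i.i.d. samples $(x_k,y_k)\sim\mathcal D$, SGD on the cross-entropy loss moves each neuron by
$$
\begin{aligned}
a^{(k+1)}&=a^{(k)}+\epsilon\lambda_a\,\phi(w^{(k),T}x_k)\,g_k,\\
w^{(k+1)}&=w^{(k)}+\epsilon\lambda_w\,(g_k^Ta^{(k)})\,\phi'(w^{(k),T}x_k)\,x_k .
\end{aligned}\tag{1}
$$
Here $\epsilon=d^s$, and $g_k$ equals $g_k^d=\mathbf e_{y_k}-\operatorname{softmax}f_d^{(k)}(x_k)$.

**Condition 1 (activation).**

(a) For some $\rho>0$, $\phi$ extends holomorphically, with polynomial growth, to $\{|\operatorname{Im}z|<\rho(1+|\operatorname{Re}z|)\}$.

(b) $\phi(0)=0$ and $\phi'(0)\neq0$.

Examples are $\tanh z$, $z+\tanh z$, GELU, and the leaky softplus shifted to vanish at zero.

**Condition 2 (data).**

(a) The inputs have a density.

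(b) Class 1 has positive probability, and its density is positive near the origin.

Every mixture of nondegenerate Gaussians qualifies.

Following [1], we normalize logits as $\tilde f_d^{(k)}=d^{-\gamma}f_d^{(k)}$. The *limit model up to step $T$* assigns to a sample sequence the limiting finite-dimensional distributions of $(\tilde f_d^{(0)},\dots,\tilde f_d^{(T)})$. The randomness is that of the initialization. Two limit models coincide if they agree for almost every sample sequence.

**Proposition 1.** *Assume Conditions 1 and 2(a). Every scaling in the band has a limit model up to step $T$. It depends only on the signs (negative, zero or positive) of*
$$s,\qquad s+\tfrac12,\qquad\gamma,\qquad \alpha+j\gamma\quad(0\le j<T).$$
*For $C=2$, only $j=0$ is needed.*

**Proposition 2.** *Assume Conditions 1 and 2, and let $T\ge2$. The number of distinct limit models up to step $T$ is exactly $13$ if $C=2$, and exactly $4T+9$ if $C\ge3$. For $C\geq 3$, the number of distinct limit models over all steps is therefore countably infinite.*

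We state the limit dynamics in Appendix A and prove both propositions in Appendix B.

## 3 Limit models beyond the thirteen

All new models satisfy $\alpha<0<\gamma$. In this triangle we use the coordinate
$$\tau=-\alpha/\gamma\in(0,\infty).$$
The new separating lines are $\tau=1,2,3,\dots$

### 3.1 Ties between unseen classes

We first describe the mechanism informally. Suppose classes 2 and 3 have not yet occurred as labels. Their logits then differ only through initialization noise, of size $d^\alpha$.

Whenever these two classes lead on a sample, the softmax responds linearly to their difference, and the gradient step multiplies that difference by order $d^\gamma$. After $j$ such steps it has size $d^{\alpha+j\gamma}$. The leading classes share the probability equally while $j<\tau$. They share it in random proportions if $j=\tau$, and one of them takes all of it once $j>\tau$.

These ties are forced by symmetry, so continuity of the data does not remove them. Nor must they be rare. Suppose $\phi$ is odd and class 1 has a symmetric distribution. Logit differences are then odd in $x$. As long as only label 1 has occurred and the other classes remain tied, they lead on the next class-1 sample with probability $1/2$.

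On the upper edge, the lines $\alpha+j\gamma=0$ give the critical points
$$q_\sigma=-1+\frac1{2(j+1)}=-\frac12,\ -\frac34,\ -\frac56,\ \dots$$
They start at sym-default and accumulate at MF. For $C\ge3$, each of these points, and each interval between consecutive ones, has its own limit model. Moreover, the binary limit on this edge is deterministic exactly when $q_\sigma<-1/2$. For $C\ge3$, it is deterministic at all steps exactly when $q_\sigma\le-1$ (see Appendix B.2).

### 3.2 Leaky softplus and independent samples

In [1] the two layers receive independent samples, and the model activation does not vanish at zero. Neither feature restores finiteness.

Let $I$ be the part of the line $s=-1/4$ inside the triangle. It lies in one region of [1] and is parametrized by $\tau$, with $\gamma=1/(4+4\tau)$.

**Proposition 3.** *Let $C\ge3$ and let the layers use independent samples. Suppose $\phi$ satisfies Condition 1(a) and $0<\inf\phi'\le\sup\phi'<\infty$, as the leaky softplus does. Suppose class 1 has positive probability and an everywhere positive density. Take any two of the scalings $\tau=\frac12,\frac32,\frac52,\dots$ in $I$. On a set of sample sequences of positive probability, their normalized logits converge to different limits.*

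### 3.3 Finite training sets

We now return to the network of [1], with one output, labels $\pm1$ and the logistic loss.

**Proposition 4.** *Let $\phi$ be odd, satisfy Condition 1(a), and have $\phi'>0$; for example, $\phi(z)=z+\tanh z$. Take scalings $9<\tau<\tau'$ in $I$. There are*
$$T=O\Big(\tau+\log_+\frac1{\tau'-\tau}\Big)$$
*labelled training points and one test point, all linearly independent unit vectors in $\mathbb R^{T+1}$, with the following property. After one pass of SGD in a prescribed order, with probability tending to one, the test point is classified as $+1$ under $\tau$ and as $-1$ under $\tau'$.*

The prescribed order has positive probability under uniform sampling, whether or not the layers share their samples. A classification valid for all finite training sets therefore needs continuum many limit models. Taking equally spaced $\tau\in[10,11]$ shows that it needs $2^{\Omega(T)}$ of them already up to step $T$.

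Unlike the data in Propositions 2 and 3, these training sets are not generic. They and their dimension depend on the pair of scalings. Propositions 3 and 4 are proved in Appendix C.

## 4 Related work

The band, the normalization and the binary count are due to [1]. The later classifications we know of also have finitely many regimes. Yang and Hu [4] treat deep nets but require bounded logits, which excludes $\gamma>0$. Luo et al. [5] give a phase diagram for shallow nets, and Yarotsky, Golikov and Gusev [6] index regimes of tensor models by faces of a polygon. Both use the quadratic loss. Haas et al. [7] study deep multi-class nets with diverging logits. They determine the orders of logits and feature updates in this "controlled divergence" regime. For one hidden layer, we show that diverging logits allow infinitely many different limit dynamics.

The closest results on ties concern linear models. Tyurin [8] shows that logistic regression with a diverging step size becomes a batch perceptron, under an assumption that excludes ties. Musat and Boumal [9] treat the multi-class full-batch case from zero initialization. In their limit, tied leading classes share the update equally. Our limits follow that rule for the first $\lceil\tau\rceil$ ties and then depart from it.

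The amplification itself is the familiar linear instability of a large step, as in the catapult mechanism [10]. Splitting logits into a mean and a Gaussian fluctuation is standard in mean-field theory [11].

## 5 Conclusions

Under our conditions, the band contains 13 limit models for two classes and continuous data, and countably many for three or more classes. It contains a continuum when all finite training sets are allowed. Thus neither the restriction to two classes nor a genericity assumption on the data can be dropped from the finiteness result of [1]. Our results concern one hidden layer and a number of steps independent of the width. We do not know whether a single data distribution can separate a continuum of scalings.

## Appendix A Formal limit dynamics

### A.1 Mean and fluctuation

This subsection uses only Condition 1(a). Fix the training inputs and finitely many test points. Treat $g=(g_0,\dots,g_{T-1})$ and $\epsilon$ in (1) as free parameters, and call the $g_i$ *controls*. For a single neuron, put $h_k(x;g,\epsilon)=\sigma^*a^{(k)}\phi(w^{(k),T}x)$. With $h_{k,r}$ denoting the copy for neuron $r$, define
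$$\Psi_k=\epsilon^{-1}\,\mathbb E h_k,\qquad N_{d,k}=d^{-1/2}\sum_{r=1}^d(h_{k,r}-\mathbb Eh_k).$$
Substituting the actual controls gives the exact identity
$$f_d^{(k)}(x)=d^\gamma\,\Psi_k(x;g^d,d^s)+d^\alpha N_{d,k}(x;g^d,d^s).\tag{2}$$

Let $G$ be the centered Gaussian field with i.i.d. coordinates of covariance $\sigma^{*2}\,\mathbb E\phi(w^Tx)\phi(w^Tx')$, where $w\sim\mathcal N(0,I_n)$. Let $K=K_a+K_w$, where
$$K_a(x,x')=\sigma^*\lambda_a\,\mathbb E\phi(w^Tx)\phi(w^Tx'),\qquad K_w(x,x')=\sigma^*\lambda_w\,x^Tx'\,\mathbb E\phi'(w^Tx)\phi'(w^Tx').$$

**Lemma 1.** *The function $\Psi_k$ is jointly smooth in all inputs, $g$ and $\epsilon$, including at $\epsilon=0$, and*
$$\Psi_k(x;g,0)=\sum_{i<k}K(x,x_i)g_i .$$
*As continuous functions of $(g,\epsilon)\in Q=[-1,1]^{CT}\times[0,1]$, the $N_{d,k}(x)$ converge jointly in law to centered Gaussian processes $N_k(x)$ with the same covariances. Moreover, $N_k(x;g,0)=N_0(x;g,\epsilon)=G(x)$.*

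*Proof.* By Cauchy's estimates, all derivatives of $\phi$ grow polynomially. Every partial derivative of $h_k$ is therefore bounded, locally uniformly, by a polynomial in the initial weights. So $\mathbb Eh_k$ is smooth. It vanishes at $\epsilon=0$, so $\Psi_k$ is smooth too. Differentiating (1) at $\epsilon=0$ and using $\mathbb Ea^{(0)}a^{(0),T}=I$ gives the formula.

The same bounds show that $h_k$ has a finite second moment in each Sobolev space $H^l(Q)$. The central limit theorem holds for i.i.d. square-integrable elements of a separable Hilbert space [12]. For $l>\dim Q/2$, the space $H^l(Q)$ embeds continuously in $C(Q)$, which gives the convergence. The last claim holds because the weights have not moved when $\epsilon=0$ or $k=0$. ∎

Throughout, $v$ denotes a vector $\mathbf e_c-\mathbf e_{c'}$ with $c\ne c'$. Permuting the classes in all controls permutes the coordinates of $\Psi_k$. Hence $v^T\Psi_k=0$ whenever $v^Tg_i=0$ for all $i<k$. Integrating the derivative along the segment from $(g_i-\frac12vv^Tg_i)_i$ to $g$ gives
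$$v^T\Psi_k(x;g,\epsilon)=\sum_{i<k}\chi^v_{k,i}(x;g,\epsilon)\;v^Tg_i,\tag{3}$$
with continuous coefficients. If all $v^Tg_i$ vanish, then $\chi^v_{k,i}=\frac12v^T(\partial_{g_i}\Psi_k)v$.

### A.2 The limit recursion

Brackets denote indicators. Put $\epsilon_\infty=[s=0]$ and $S_q(z)=\lim_{d\to\infty}\operatorname{softmax}(d^qz)$. The limit model is
$$\tilde f^{(k)}_\infty(x)=\Psi_k(x;g,\epsilon_\infty)+[s=-\tfrac12]\,G(x),\qquad g_k=\mathbf e_{y_k}-p_k .\tag{4}$$
If $\gamma\le0$ or $s=-1/2$, then $p_k=S_\gamma(\tilde f_\infty^{(k)}(x_k))$.

In the remaining case, call $c,c'$ *twins at step $k$* if $v^Tg_i=0$ for all $i<k$. Let $U_k$ be the set of classes that have a twin, so $U_0$ contains all classes. Appendix B.1 shows that, almost surely, any two members of $U_k$ are twins and one of the following holds.

* The vector $\tilde f_\infty^{(k)}(x_k)$ has a unique largest coordinate $c$. Then $p_k=\mathbf e_c$.
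* Its largest coordinates are exactly $U_k$. We call step $k$ a *tie* and put $p_k=S_{q_k}(R_k|_{U_k})$, extended by zero outside $U_k$.

A tie is *soft* if $q_k<0$ and *critical* if $q_k=0$. With $j_k$ the number of soft ties before step $k$,
$$q_k=\alpha+j_k\gamma,\qquad R_k=\begin{cases}N_k(x_k;g,\epsilon_\infty)&\text{if }j_k=0,\\[2pt] -\chi^v_{k,i}(x_k;g,\epsilon_\infty)\,R_i/|U_i|&\text{if the last soft tie was step }i.\end{cases}\tag{5}$$
Here $v$ corresponds to any pair in $U_k$. By permutation symmetry, the choice does not matter.

## Appendix B Proofs of Propositions 1 and 2

We first show that, for generic inputs, symmetry is the only source of ties and the coefficients in (5) do not vanish.

**Lemma 2.** *Let $H(x)=\mathbb E\,P\big(x,\phi(W^Tx),\dots,\phi^{(m)}(W^Tx)\big)$, where $P$ is a vector-valued polynomial with random coefficients. Suppose these coefficients and the random vector $W$ have all moments. If $H$ or one of its derivatives is nonzero at $0$, then $H\neq0$ almost everywhere.*

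*Proof.* The lowest nonzero homogeneous Taylor term of $H$ is nonzero in almost every direction $\xi$. For such $\xi$, the function $t\mapsto H(t\xi)$ is not identically zero on $(0,\infty)$. By Condition 1(a) and dominated convergence, it is holomorphic on $|\operatorname{Im}t|<\frac\rho2\operatorname{Re}t$. It therefore has countably many positive zeros. Integrate in polar coordinates. ∎

Put $M_k=\epsilon^{-1}\mathbb E\,a^{(k)}w^{(k),T}$, extended continuously to $\epsilon=0$. Then $D_x\Psi_k(0)=\sigma^*\phi'(0)M_k$, and (1) gives
$$M_{k+1}=M_k+\lambda_a\,g_k\,\mathbb E\big[\phi(w^{(k),T}x_k)\,w^{(k)}\big]^T+\lambda_w\,\mathbb E\big[a^{(k+1)}(g_k^Ta^{(k)})\phi'(w^{(k),T}x_k)\big]\,x_k^T.\tag{6}$$

**Lemma 3.** *Assume Condition 1, and fix $g$, $\epsilon$, $v$ and $k$. The following hold for almost every $(x_0,\dots,x_k)$.*

*(a) If $v^Tg_i\ne0$ for some $i<k$, then $v^T\Psi_k(x_k)\neq0$.*

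*(b) Otherwise, $\chi^v_{k,i}(x_k)\ne0$ for all $i<k$, and $v^TN_k(x_k)$ has positive variance.*

*Proof.* Suppose $v^Tg_l=0$ for all $l<i$. Then $v^Ta^{(i)}=v^Ta^{(0)}\sim\mathcal N(0,2)$. This variable is independent of $w^{(i)}$ and of the component of $a^{(i)}$ orthogonal to $v$. By (6), the Jacobian of $M_{i+1}^Tv$ in $x_i$ at $x_i=0$ is
$$\phi'(0)\,(v^Tg_i)\,\big(\lambda_a\,\mathbb Ew^{(i)}w^{(i),T}+\lambda_wI\big).\tag{7}$$
The last factor is positive definite.

For (a), let $i$ be the first index with $v^Tg_i\neq0$. By (7) and Lemma 2, $M_{i+1}^Tv\ne0$ almost everywhere. Since $\phi(0)=0$, a step with input $0$ changes no weights, so $M_{l+1}=M_l$ at $x_l=0$. Applying Lemma 2 and Fubini's theorem successively to $x_{i+1},\dots,x_{k-1}$ gives $M_k^Tv\ne0$ almost everywhere. A last application, to $x\mapsto v^T\Psi_k(x)$, proves (a).

For (b), apply the same argument to derivatives with respect to $g_i$ in the direction $v$. This derivative of (7) is nonzero, so $\chi^v_{k,i}(x_k)\neq0$ almost everywhere.

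Finally, the variance equals $2\sigma^{*2}\,\mathbb E\phi(w^{(k),T}x_k)^2$. The same successive argument shows that $\mathbb E|w^{(k)}|^2>0$ almost everywhere. The variance then has a nonzero Hessian at $x_k=0$, and Lemma 2 applies. ∎

### B.1 Proof of Proposition 1

There are finitely many label sequences, so we fix one and consider Lebesgue-almost every input sequence. By (2), the controls and logits are functions of the processes $N_{d,k}$. By Skorokhod's representation theorem, we may assume that $N_{d,k}\to N_k$ uniformly on $Q$, almost surely.

We prove $g_k^d\to g_k$ by induction. Convergence of the earlier controls and (2) imply $\tilde f_d^{(k)}\to\tilde f^{(k)}_\infty$, as given by (4).

If $\gamma\le0$, the induction step follows from continuity of the softmax. Suppose $\gamma>0$ and $s=-1/2$. The earlier limit controls take finitely many values, and $G(x_k)$ has a density. So $\tilde f_\infty^{(k)}(x_k)$ almost surely has a unique largest coordinate, and the step follows.

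Now let $\gamma>0$ and $s>-1/2$. We add two statements to the induction hypothesis:

1. Any two members of $U_k$ are twins.
2. For every twin pair $v$ at step $k$ and every $i<k$,
$$v^Tg_i^d=\begin{cases}-d^{q_i}\big(v^TR_i/|U_i|+o(1)\big)&\text{if step }i\text{ is a soft tie},\\ O(d^{-L})\text{ for every }L&\text{otherwise.}\end{cases}\tag{8}$$

*Applicability of Lemma 3.* Except at a critical tie, $p_i$ is uniform on a set of classes, so $g_i$ belongs to a fixed finite set. As shown below, no twins survive a critical tie, so there is at most one.

At a critical tie $i$, either $i=0$, or $\alpha<0$ and all earlier ties were soft. In both cases the earlier controls are deterministic. By (5) and Lemma 3(b), $R_i$ is a deterministic nonzero multiple of $G(x_0)$. Thus, given the inputs, $p_i$ has a density on the simplex over $U_i$. By Fubini's theorem, for almost all inputs the conclusions of Lemma 3 hold almost surely at the limit controls.

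It follows that two coordinates of $\tilde f^{(k)}_\infty(x_k)$ are equal exactly when their classes are twins. This is the dichotomy of Appendix A.2. Classes that do not lead are behind by order $d^\gamma$, so their probabilities are smaller than every power of $d$. This settles the step when one class leads.

*Ties.* Suppose step $k$ is a tie. Substitute (3) and (8) into (2). If $j_k=0$, only the term $d^\alpha v^TN_{d,k}$ contributes. Otherwise the last soft tie contributes at order $d^{q_k}$, and all other terms have smaller order. In both cases
$$v^Tf_d^{(k)}(x_k)=d^{q_k}\big(v^TR_k+o(1)\big).$$
The coordinates of $R_k$ in $U_k$ are almost surely distinct. For $j_k=0$, this follows from the positive variance in Lemma 3(b) and the finite range of the controls. For $j_k>0$, it holds because $R_k$ is a nonzero multiple of $G(x_0)$. Hence $g_k^d\to g_k$. There are three cases.

* If $q_k>0$, the convergence is faster than every power of $d$.
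* If $q_k=0$, the coordinates of $g_k$ in $U_k$ are distinct, and no twins remain.
* If $q_k<0$, the pairs $c,c'$ that remain twins are those not containing $y_k$. Writing $p^d$ for the softmax at this step, we have $v^Tg_k^d=-p^d_{c'}\big(\exp(v^Tf_d^{(k)}(x_k))-1\big)$ and $p^d_{c'}\to1/|U_k|$. This gives (8).

At a non-critical step, $g_k$ is constant on $U_k$ except possibly at the label and at a unique predicted class. Any such exceptional value occurs only once. So statement 1 persists, and the induction is complete.

The recursion depends only on the signs listed in the proposition. If $C=2$ and $\alpha<0$, the first label separates the two classes, so there are no later ties. If $\alpha\ge0$, there are no soft ties. Hence only $j=0$ matters for $C=2$. ∎

### B.2 Proof of Proposition 2

*Counting sign patterns.* The lower edge has $\alpha=\gamma$ and three patterns. The interior and the upper edge each have four patterns outside the triangle: $\gamma<0$, $\gamma=0$, $\alpha=0$ and $\alpha>0$. Inside the triangle each has one pattern if $C=2$. If $C\ge3$, each has $2T-1$, given by the position of $\tau$ relative to $1,\dots,T-1$. The totals are $13$ and $3+2(2T+3)=4T+9$. It remains to distinguish the corresponding models.

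*A set of sample sequences.* Fix a unit vector $\xi$ and a small $t>0$. Let $\mathcal O$ consist of the sequences with all labels equal to 1 and $|x_k-(-1)^kt\xi|<t^2$. It has positive probability by Condition 2(b).

Put $\kappa=\sigma^*(\lambda_a+\lambda_w)\phi'(0)^2$. Expanding (1) in the inputs shows that the lowest Taylor term of $\Psi_k(x)$ is $\kappa\sum_{i<k}(x^Tx_i)g_i$, for every $\epsilon$. By joint smoothness, on $\mathcal O$ we have
$$\Psi_k(x_l;g,\epsilon)=\kappa t^2\Big(\sum_{i<k}(-1)^{l+i}g_i+O(t)\Big),\tag{9}$$
uniformly on $Q$ and together with first derivatives in $g$.

In particular, since $\Psi_1$ vanishes at $g_0=0$, we have $\Psi_1(x_1)=-\kappa t^2(g_0+O(t|g_0|))$. The first coordinate of $g_0=\mathbf e_1-p_0$ is at least $|g_0|/\sqrt2$, and the others are nonpositive. Therefore, for small $t$,
$$g_0\neq0\ \Longrightarrow\ \text{class 1 is strictly last in }\Psi_1(x_1).\tag{10}$$

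*Separating the edges from the interior.* Only the lower edge has $\tilde f^{(0)}_\infty\ne0$. Off that edge, consider the Jacobian of $\tilde f_\infty^{(2)}-\tilde f_\infty^{(1)}$ at $x=0$, restricted to $x_1^\perp$. By (6), it is the restriction of
$$\sigma^*\phi'(0)\lambda_a\,g_1V^T,\qquad V=\mathbb E\big[\phi(w^{(1),T}x_1)\,w^{(1)}\big].$$
In the interior, $w^{(1)}$ is standard Gaussian. Then $V$ is parallel to $x_1$, and the restriction vanishes.

On the upper edge, $g_0\neq0$ with positive probability, and then $g_1\ne0$ by (10). In that case $\mathbb Ew^{(1)}w^{(1),T}=I+\mu x_0x_0^T$ with $\mu>0$. The function $x_1\mapsto x_1\wedge V$ thus has the nonzero quadratic term $\phi'(0)\mu\,(x_0^Tx_1)\,x_1\wedge x_0$. Since $g_0$ does not depend on $x_1$, Lemma 2 and Fubini's theorem apply. For almost every sequence in $\mathcal O$, the restriction is nonzero with positive probability.

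*Separating patterns within one edge or the interior.* Here the map $\Psi$ is the same for all scalings. By (9), the Jacobian of $g_k\mapsto\Psi_{k+1}(x_k)$ is $\kappa t^2(I+O(t))$, so this map is injective on the cube. Since $\Psi_{k+1}=\tilde f_\infty^{(k+1)}-\tilde f_\infty^{(0)}$, the limit logits determine $p_0,\dots,p_{T-1}$ successively. It suffices to distinguish the laws of this sequence on $\mathcal O$.

Consider the triangle with $C\ge3$. Let $U=\{2,\dots,C\}$, and let $g^*$ be $\mathbf e_1$ minus the uniform distribution on $U$. Step 0 is a soft tie, with $g_0=(1-1/C)g^*$. If $k\geq1$ and steps $1,\dots,k-1$ are soft ties on $U$, their controls equal $g^*$. The sum in (9) with $l=k$ is then $-(1-1/C)g^*$ or $-g^*/C$. So step $k$ is also a tie on $U$, with $q_k=\gamma(k-\tau)$.

Thus the first tie that is not soft occurs at step $J=\lceil\tau\rceil$, provided $J<T$. There $R_J$ is a nonzero multiple of $G(x_0)$, and $|U|\ge2$. Together with (10), this gives the following table, valid off the lower edge.

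| Scaling | Law of $(p_0,\dots,p_{T-1})$ on $\mathcal O$ |
|---|---|
| $\gamma<0$ | deterministic; $p_1$ is uniform |
| $\gamma=0$ | deterministic; $p_1$ is positive and not uniform |
| triangle, $C=2$ or $\tau>T-1$ | deterministic; $p_1$ has a zero coordinate |
| triangle, $C\ge3$, $\tau=J<T$ | the first random term is $p_J$; it has no atoms |
| triangle, $C\ge3$, $J-1<\tau<J<T$ | the first random term is $p_J$; it takes $C-1$ values |
| $\alpha=0$ | $p_0$ has no atoms |
| $\alpha>0$ | $p_0$ takes $C$ values |

These laws are pairwise different. On the lower edge, $p_0$ is deterministic for $\alpha<0$, has no atoms for $\alpha=0$, and takes $C$ values for $\alpha>0$. ∎

Off the lower edge, the recursion of Appendix A.2 does not use the Gaussian fields if $\gamma\le0$, or if $C=2$ and $\alpha<0$. With the table, this proves the statements about deterministic limits in Section 3.1.

## Appendix C Proofs of Propositions 3 and 4

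On $I$, put $u=d^\gamma$. Then $d^{\gamma+s}=d^\alpha=u^{-\tau}$. Lemma 1 and (2) give
$$f_d^{(k)}(x)=u\sum_{i<k}K(x,x_i)\,g_i^d+O_P(u^{-\tau}).\tag{11}$$
The proof of Lemma 1 also covers one output, and separate samples and controls for the two layers. In the latter case each summand in (11) becomes $\sum_{\theta\in\{a,w\}}K_\theta(x,x_i^\theta)\,g_i^{\theta,d}$.

### C.1 Proof of Proposition 3

Let the smaller of the two parameters be $J-\frac12$, and fix a unit vector $\xi$. The bounds on $\phi'$ give $|K(x,x')|\le B|x||x'|$ for $|x|,|x'|\ge1$. With $Z\sim\mathcal N(0,1)$ and $t,t'\ge1$, they also give
$$\mathbb E\,\phi(tZ)\phi(-t'Z)\le-(\inf\phi')^2\,tt'+O(t+t').$$
Since $K_w(t\xi,-t'\xi)<0$, we get $K(t\xi,-t'\xi)\le-b\,tt'$ for some $b>0$ and all large $t,t'$.

Take $x_k=(-1)^kL^{k+1}\xi$ with $L$ large. For $1\le k\le J$, we have $K(x_k,x_{k-1})<0$, and this term dominates the earlier ones:
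$$(1-1/C)\,K(x_k,x_0)+\sum_{0<i<k}K(x_k,x_i)<0 .\tag{12}$$
Let all labels be 1, and let $x_k^a,x_k^w$ lie in a small neighbourhood of $x_k$ for $k\le J$. This event has positive probability, and the two-sample version of (12) holds on it by continuity.

We argue by induction on $k\le J$, under either scaling. Assume that the earlier controls converge to $(1-1/C)g^*,g^*,\dots,g^*$, in the notation of Appendix B.2. For $k\geq1$, (12) shows that class 1 is behind by order $u$ on both inputs. For a pair $v$ in $U$, (11) and linearization of the softmax give, jointly in law,
$$u^{\tau-k}\,v^Tf_d^{(k)}(x_k^\theta)\to v^TR_k^\theta,$$
where
$$R_0^\theta=G(x_0^\theta),\qquad R_k^\theta=-\frac1{|U_{k-1}|}\sum_{\theta'}K_{\theta'}(x_k^\theta,x_{k-1}^{\theta'})\,R_{k-1}^{\theta'}.$$
Here $|U_0|=C$ and $|U_i|=C-1$ for $i\geq1$. If $k<\tau$, the logit differences tend to zero, which continues the induction.

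Under the larger parameter, this holds through step $J$. So $\tilde f_d^{(J+1)}$ has a deterministic limit.

Now take $\tau=J-\frac12$. At the centre of the neighbourhood, $R_J^a=R_J^w$ is a nonzero multiple of $G(x_0)$. Shrink the neighbourhood so that, by continuity, both vectors have densities and each $c\in U$ maximizes both over $U$ with positive probability. The predictions at step $J$ converge to these maximizers. Since $K_\theta(x_J,x_J^\theta)>0$, the limit of $\tilde f_d^{(J+1)}(x_J)$ exists and is not deterministic. ∎

### C.2 Proof of Proposition 4

We make SGD evaluate a circuit that repeatedly triples the gap between two exponents.

*Circuits.* Give $x_0,\dots,x_{T-1}$ the label $+1$, and let $x_T$ be the test point. Since $\phi$ is odd, any sample $(x,+1)$ may be replaced by $(-x,-1)$ without changing training. Put $z_k=f_d^{(k)}(x_k)/2$ and $t_k=\tanh z_k$. The logistic loss gives $g_k^d=(1-t_k)/2$, so (11) reads
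$$z_k=\frac u4\sum_{i<k}K_{ki}(1-t_i)+O_P(u^{-\tau}),\qquad K_{ki}=K(x_k,x_i).$$

On the unit sphere, $K$ is a continuous odd function of the inner product. It is positive for positive inner products. This is clear for $K_w$, and $K_a$ has derivative $\sigma^*\lambda_a\mathbb E\phi'(w^Tx)\phi'(w^Tx')>0$ by Gaussian integration by parts. A symmetric matrix with unit diagonal and sufficiently small other entries is positive definite. Hence any sufficiently small numbers $(K_{ki})_{i<k\le T}$ are realized by linearly independent unit vectors in $\mathbb R^{T+1}$.

Given constants $b_k$ and $W_{ki}$ for $k\geq2$ and $i<k$, $i\neq1$, choose a small $\delta>0$ and set
$$K_{10}=-\delta,\qquad K_{ki}=-4\delta W_{ki},\qquad K_{k1}=2\delta\Big(b_k+\sum_iW_{ki}\Big).$$
Then $z_1/u\to-\delta/4$, so $1+t_1$ is smaller than every power of $u$, in probability. For $k\ge2$ we obtain
$$z_k=\delta u\Big(b_k+\sum_iW_{ki}t_i\Big)+O_P(u^{-\tau}).\tag{13}$$
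We call $k$ a *gate*, the bracket its *input*, and $t_k$ its *output*. The analysis below holds for every fixed $\delta>0$, so $\delta$ can be chosen after the circuit.

*Two operations.* A gate has *level* $\beta$ if $u^\beta|z_k|$ and its reciprocal are both bounded in probability. Gate 0 has level $\tau$, since $u^\tau z_0\to G(x_0)/2$ in law. Consider a gate of level $\beta$ with output $t$.

* **Amplification.** Add a gate with input $t$. If $0\le\beta\le\tau$, it has level $\beta-1$ by (13).
* **Cubing.** Suppose $\beta>1$. Add gates with inputs $t$ and $2t$, and call their outputs $t'$ and $t''$. Then add a gate with input $2t'-t''$. Since $2\tanh\zeta-\tanh2\zeta=2\zeta^3+O(\zeta^5)$, the last gate satisfies
$$z=2(\delta u)^4t^3(1+o_P(1))+O_P(u^{1-\tau}).$$
It has level $3\beta-4$, provided $3\beta-4<\tau-1$.

*Separating the scalings.* We build one circuit and track the levels $\beta<\beta'$ of its last gate under the two scalings. We start from gate 0, with levels $(\tau,\tau')$.

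While $\beta'-\beta\le1$, amplify until $\beta\in(2,3]$ and then cube. Before cubing we have $\beta'\le4$, so both new levels are at most $8<\tau-1$. Cubing is therefore valid under both scalings. It triples the gap and leaves $\beta\in(2,5]$. Each round after the first uses at most five gates, and after $O(1+\log_+\frac1{\tau'-\tau})$ rounds the gap exceeds 1.

Now amplify until $\beta\in[-1,0)$. Then $\beta'>0$. The last output $t$ satisfies $|t|\to1$ under $\tau$ and $t\to0$ under $\tau'$, in probability.

Add two gates with inputs $\pm t-\frac12$ and outputs $t_\pm$. Give the test point the input $t_++t_-+1$. This input tends to $+1$ under $\tau$ and to $-1$ under $\tau'$. By (13), the test logit has the corresponding sign with probability tending to one. The circuit has $O(\tau+\log_+\frac1{\tau'-\tau})$ gates. ∎
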